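# SAFEPLAN: Confidence Intervals for Traffic Demand with Dispatch Guarantee and Order-Optimal Length

Claude

*Autonomous unpublished manuscript*

**Highlights**

- Determine how long regional intervals must be for the dispatch plan built on them to be reliable under arbitrary demand.
- Prove that protecting an unknown dispatcher in $n$ regions over $T$ steps multiplies the margins by $\Theta(1+n/\log^2T)$.
- Prove that the factor is $\Theta(1+n/K)$ with $K$ trial calls per step, and constant when the constraint coefficients are fixed.

## Abstract

Confidence intervals for traffic demand are produced so that a robust dispatch model can use them. However, coverage in every region does not make the plan reliable: each region can be covered 90% of the time while the plan fails at every step. Covering all $n$ regions jointly repairs this, but can multiply the safety margins by $n$. This paper determines the smallest factor that is really needed on arbitrary bounded demand sequences.

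If the dispatcher follows an unknown fixed rule, the optimal factor over $T$ steps is $\Theta(1+n/\log^2T)$. Hence $\exp(\Theta(\sqrt n))$ steps are necessary and sufficient for a constant factor. The lower bound already holds for a robust linear program with one uncertain constraint. If the dispatcher can be run on $K$ trial inputs per step, the optimal factor is $\Theta(1+n/K)$, even when its rule keeps changing. Deterministic methods need the factor $\Theta(n)$ in both cases. If the constraint coefficients are fixed, one moving average protects all linear constraints at once, with a constant factor and a coverage deficit $O(1/T)$ that does not depend on $n$.

## 1. Introduction

Bike rebalancing and taxi dispatching are often done in two stages. A forecaster publishes an interval for the demand of each region. A robust optimizer then chooses a plan that works for every demand inside these intervals. Yang et al. (2025) designed CONTINA for the first stage. It adjusts the intervals online and is evaluated by average coverage, worst-region coverage and length.

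The motivation for such a method is the reliability of the plan, and regional coverage does not imply it. A plan adds up the demands of several regions. Moreover, the optimizer decides which regions to rely on after it has seen the intervals. We therefore apply the two usual requirements to the whole pipeline. 1) **Validity**: each constraint of the plan should fail in at most a fraction $\alpha$ of the steps, however demand evolves. 2) **Efficiency**: the margins added to the forecast should be a small multiple of its average error. We call this multiple, suitably normalized, the *price* of a method.

Joint coverage of all regions gives validity at a price of order $n$. The question is how much of this price can be avoided. Our contributions are as follows.

1. **Algorithmically:** We propose SAFEPLAN, which consists of three margin rules for three levels of access to the dispatcher. They use a moving average, trial calls to the dispatcher, and random reuse of old margins.
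2. **Theoretically:** We prove that each rule has the optimal price up to a constant depending only on $\alpha$. The main result is the price $\Theta(1+n/\log^2T)$ for an unknown dispatcher. Compared with the price $\Theta(1+n/K)$, it says that $T$ steps of demand data are worth as much as $\log^2T$ calls per step.

Section 2 reviews related work. Section 3 defines the problem and the method, Section 4 states the results, and Section 5 concludes. All proofs are in the Appendix.

## 2. Literature review and preliminary

### 2.1. Online conformal prediction

Gibbs and Candès (2021) obtained long-run coverage on arbitrary sequences by feeding errors back into the interval. CONTINA combines this idea with the quantile score of Romano et al. (2019) and a learning rate for each region. Other work treats overlapping groups (Ramalingam et al., 2025), betting-based updates (Liu et al., 2026; Bharti et al., 2026), and the statistical cost of long-run coverage (Gui et al., 2026). These guarantees count how often individual labels are covered. They do not control sums of labels or constraints chosen by an optimizer.

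Srinivas (2025) showed that a valid method cannot stay within a constant factor of the best fixed interval in hindsight, even for one series. For this reason we measure length against the interval score (Gneiting and Raftery, 2007).

### 2.2. Uncertainty sets for decisions

Conformal robust optimization usually covers the whole uncertain vector (Johnstone and Cox, 2021). For a known distribution or i.i.d. data, much smaller sets based on tail means already protect each linear constraint (Nemirovski and Shapiro, 2006; Bertsimas et al., 2018). Our upper bounds start from the same Markov-type inequality, but have no distribution to apply it to.

On arbitrary sequences, Lekeufack et al. (2024) control the observed loss of a given decision rule. Wang et al. (2026) and Yeh et al. (2026) bound regret for a decision cost. To our knowledge, no earlier work determines the length that regional intervals need in order to protect a dispatcher.

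### 2.3. Calibration for downstream users

Calibrated forecasts can be trusted by every user (Foster and Vohra, 1998), but classical algorithms need a number of steps exponential in the dimension. Noarov et al. (2025) obtain fast rates for a specified family of users. Peng (2025) and Fishelson et al. (2025) obtain high-dimensional calibration by mixing time scales. We also recall harmonic weights and the Hilbert transform being used for calibration by Fishelson and Mohri (2026). That attribution is from memory, and we claim no priority for the device. Its analytic core goes back to Kwapień and Pełczyński (1970).

Applied to our problem, a calibration bound leaves an additive margin that does not shrink with the forecast errors. Theorem 4 instead gives a multiplicative bound, by clipping each coordinate's contribution to a constraint. Theorem 5 shows that its order is optimal among all methods, calibrated or not.

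### 2.4. Challenges of carrying coverage over to the plan

1. **Aggregation.** Suppose that one unit of demand visits ten regions in turn and every interval is $\{0\}$. Each region has 90% coverage, yet the citywide total is exceeded at every step.
2. **Selection.** An optimizer prefers the regions whose intervals are short. It can therefore concentrate on the intervals that are wrong.
3. **Lack of access.** The forecaster may not know the optimizer, and then has no feedback from the plan.

## 3. Method

### 3.1. Problem definition

Each of the $n$ regions has an inflow and an outflow, so the demand $y_t$ has $d=2n$ coordinates. The results hold for every $d\ge1$. We scale by a capacity so that $y_t\in[0,1]^d$. A prediction model of arbitrary quality supplies base intervals $[l_{t,i},r_{t,i}]\subseteq[0,1]$. The *exceedance* is

$$z_{t,i}=\max\{y_{t,i}-r_{t,i},\ l_{t,i}-y_{t,i},\ 0\}\in[0,1].$$

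Before seeing $y_t$, a method chooses margins $h_t\in[0,\infty)^d$, possibly at random, and publishes the box

$$B_t=\prod_{i=1}^d[l_{t,i}-h_{t,i},\ r_{t,i}+h_{t,i}].$$

A *dispatcher* turns $B_t$ into a plan with $m$ constraints $\langle w_{t,j},y\rangle\in I_{t,j}$, where each $I_{t,j}$ is an interval or a half-line. The plan is robust, meaning that each constraint holds for all $y\in B_t$. Let

$$\mathrm{err}_{t,j}=\mathbb I\big(\langle w_{t,j},y_t\rangle\notin I_{t,j}\big).$$

Coverage of one coordinate is the special case in which $w_{t,j}$ is a coordinate vector.

Write $|w|$ for the coordinatewise absolute value. The margins extend the range of $\langle w,\cdot\rangle$ over the base box by $\langle|w|,h_t\rangle$ at both ends. Also, $\langle w,y_t\rangle$ lies within $\langle|w|,z_t\rangle$ of that range. Therefore

$$\mathrm{err}_{t,j}=1\quad\Longrightarrow\quad\langle|w_{t,j}|,z_t\rangle>\langle|w_{t,j}|,h_t\rangle. \tag{1}$$

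We consider three classes of dispatchers.

- **Fixed coefficients.** The vectors $w_{t,j}=w_j$ are constant but unknown. The plan and the sets $I_{t,j}$ may change freely. An example is a stock constraint for each district.
- **Callable.** The rule that maps boxes to constraints is arbitrary and may change at every step, for instance with the vehicle positions. Before publishing, the method may evaluate the current rule on $K\ge1$ boxes.
- **Unknown.** Here $w_{t,j}=g_j(h_t)$ for arbitrary fixed functions $g_j$. The method sees only demands and base intervals. When the base intervals are constant, this includes every fixed rule that maps the box to a plan.

All rules are measurable. The demand at step $t$ may depend on everything that happened earlier, but not on the random draw of step $t$.

A method is **valid** for a class at horizon $T$ if, for every dispatcher in the class, every demand sequence and every $j$,

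$$\mathbb E\,\frac1T\sum_{t=1}^T\mathrm{err}_{t,j}\le\alpha .$$

Let $\bar h$ and $\bar z$ be the averages of $h_{t,i}$ and $z_{t,i}$ over all steps and coordinates. The method has **price** $P$ if it always satisfies

$$\mathbb E\bar h\le\frac P\alpha\,\mathbb E\bar z+\frac1T. \tag{2}$$

The average published length is the average base length plus $2\bar h$. The mean interval score of the base model is the average base length plus $2\bar z/\alpha$. So price 1 means that the length is at most this score, up to $2/T$. For a correctly specified Gaussian model and $\alpha=0.1$, the score is about 1.25 times the ideal length for a single region.

### 3.2. Linear updating for fixed coefficients

For a level $\beta\in(0,1)$ and a learning rate $\gamma\in(0,1]$, define the *$(\beta,\gamma)$-update* with input $\xi$ by

$$x\mapsto ax+b\xi,\qquad a=e^{-\gamma\beta},\qquad b=e^{\gamma(1-\beta)}-a. \tag{3}$$

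The first rule starts each margin at a small $\eta\in(0,1]$. It then applies the $(\alpha,\gamma)$-update with input $z_{t,i}$. All regions share one learning rate, so every weighted sum of margins follows the same update.

### 3.3. Trial calls for a callable dispatcher

The second rule keeps a budget for each constraint, starting from $H_{1,j}=\eta/(6m)$. Put $H_t=\sum_jH_{t,j}$ and $\sigma=1+\sqrt{2d/K}$. At step $t$, set a load vector $\ell$ to zero and repeat the following for $k=1,\dots,K$.

1. Find the unique $U>\max_i\ell_i$ with $\sum_i(U-\ell_i)^{-2}=2/K$, and set
$$u^k_i=\frac{K}{2(U-\ell_i)^2}+\frac1{U-\ell_i}.$$
2. Call the dispatcher with margins $\sigma H_tu^k$, and receive coefficients $w^k_1,\dots,w^k_m$.
3. Add to $\ell$ the vector
$$v^k=\sum_{j:\,w^k_j\ne0}\frac{H_{t,j}}{H_t}\,\frac{|w_j^k|}{\langle|w^k_j|,u^k\rangle}.$$

Then publish one of the $K$ trial boxes, chosen uniformly at random. After observing $y_t$, set $H_{t+1,j}=H_{t,j}\,e^{\gamma(\mathrm{err}_{t,j}-\alpha)}$.

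Each trial moves margin toward the regions on which the earlier trial plans relied. The barrier in step 1 follows Audibert and Bubeck (2010) and Batson et al. (2012). Using a random iterate in place of a fixed point is an idea of Zhang et al. (2024). The budgets are in the spirit of the betting methods of Section 2.1.

### 3.4. Harmonic reuse for an unknown dispatcher

The third rule reuses each margin vector at all time scales. Fix a memory $N\ge2$ and a tolerance $\varepsilon\in(0,1)$. Define probability weights

$$\omega_k=\frac1\Lambda\Big(\frac1k-\frac1N\Big)\quad(1\le k\le N),\qquad \Lambda=\sum_{k=1}^N\frac1k-1\ \ge\ \ln N-1.$$

For $s\le0$ set $z_s=q_s=0$. For $s\ge1$ define the stored margin vector

$$q_s=\frac1\alpha\sum_{k=1}^N\omega_kz_{s-k}+\delta_s\mathbf 1. \tag{4}$$

At step $t$, draw a lag $k$ with probability $\omega_k$ and publish $h_t=q_{t-k}$.

The common floor $\delta_s$ tracks how much the future differs from the past. This difference is measured by

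$$D_s=\sum_{i=1}^d\int_0^1\Big(\sum_{k=1}^N\omega_k\big[\mathbb I(z_{s+k,i}>v)-\mathbb I(z_{s-k,i}>v)\big]\Big)^2dv. \tag{5}$$

Set $\delta_1=\dots=\delta_N=\eta$. Obtain $\delta_{s+N}$ from $\delta_s$ by the $(\varepsilon^2,1)$-update with input $\min\{1,D_s\}$. Thus $q_s$ uses only data up to step $s$, and is first published after step $s$.

## 4. Theoretical results

Throughout, $0<\alpha\le1/2$.

**Theorem 1 (Optimal price).** *There is $T_\alpha$ such that, for all $d\ge1$ and $T\ge T_\alpha$, the smallest price of a valid method is given by the following table, up to positive factors depending only on $\alpha$. The callable row assumes $\alpha T\ge2+2\ln(6mKT)$.*

| Dispatcher | Randomized methods | Deterministic methods |
|---|---|---|
| Fixed coefficients | $1$ | $1$ |
| Callable, $K$ calls per step | $1+d/K$ | $d$ |
| Unknown | $1+d/\ln^2T$ | $d$ |

Intervals can therefore be made safe for every fixed dispatch rule at a constant price, but this takes $\exp(\Theta(\sqrt d))$ steps. On a horizon polynomial in $d$, they improve on joint coverage only by a factor $O(\log^2d)$. In contrast, $O(d)$ trial calls per step give a constant price after a number of steps logarithmic in $m$ and $d$. The remaining theorems give the explicit bounds.

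**Theorem 2 (Guarantee for fixed coefficients).** *On every demand sequence, the rule of Section 3.2 satisfies, simultaneously for all $T$ and all constraints with fixed coefficients,*

$$\frac1T\sum_{t=1}^T\mathrm{err}_{t,j}\le\alpha+\frac{\ln(1+2/(\alpha\eta))}{\gamma T},\qquad \bar h\le\frac{1+\gamma}\alpha\,\bar z+\eta.$$

The worst region, every union of regions and every net flow thus have the same guarantee. It needs no independence assumption and does not depend on $n$.

**Theorem 3 (Guarantee for a callable dispatcher).** *The rule of Section 3.3 satisfies, surely and for all $T$ and $j$,*

$$\frac1T\sum_{t=1}^T\mathrm{err}_{t,j}\le\alpha+\frac{\gamma+\ln(6mK/\eta)}{\gamma T}.$$

*Its margins satisfy*

$$\mathbb E\bar h\le\Big(1+\sqrt{2d/K}\Big)^2\,\frac{1+\gamma}\alpha\,\mathbb E\bar z+\eta .$$

The number of constraints does not enter the length bound. We can therefore append the $d$ regional coverage conditions to the plan, which only replaces $m$ by $m+d$ inside the logarithm.

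**Theorem 4 (Guarantee for an unknown dispatcher).** *The rule of Section 3.4 satisfies, for every unknown dispatcher and all $T$ and $j$,*

$$\mathbb E\,\frac1T\sum_{t=1}^T\mathrm{err}_{t,j}\le\alpha+\varepsilon+\frac NT\Big(1+\frac{\ln(1+2/(\varepsilon^2\eta))}{2\varepsilon}\Big).$$

*Its margins satisfy*

$$\mathbb E\bar h\le\Big(\frac1\alpha+\frac{2\pi^2d}{\varepsilon^2\Lambda^2}\Big)\mathbb E\bar z+\eta .$$

If $d=o(\log^2T)$, we may take $N=\lceil\sqrt T\rceil$ and $\eta=1/T$, and let $\varepsilon$ tend to zero slowly. The failure bound then tends to $\alpha$ and the price tends to 1.

The base intervals and the dispatcher may also depend on a public context with finitely many values, such as the hour of the week. Running one copy per context multiplies the $N/T$ term by the number of contexts and leaves the length bound unchanged.

**Theorem 5 (Lower bound for an unknown dispatcher).** *Let $J,L\ge1$ be integers with $T<\binom{J+L}{J}$. There is a random demand sequence with $\mathbb E\bar z\le2\alpha L/d$ on which every valid method has*

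$$\mathbb E\bar h\ge\frac1{4J}.$$

*In particular, if $T\ge8J$, every valid method has price at least $d/(16JL)$. This remains true if validity is required only for robust linear programs with one uncertain constraint.*

The sequence and the linear program are drawn before deployment and do not depend on the method. The choice $J=L=\lceil\log_2(T+1)\rceil$ matches Theorem 4.

**Theorem 6 (Remaining lower bounds).** *Let $T\ge12$, and consider a valid method with price $P$.*

*(a) In each of the three classes, $P\ge1/8$.*

*(b) For callable dispatchers, $P\ge d/(64K)$.*

*(c) For callable or unknown dispatchers, a deterministic method has $P\ge\alpha d/4$.*

Part (c) applies to every deterministic feedback update of the margins, whatever its learning rates. Part (b) with $K=1$ shows why the unknown rule must be fixed in time. If it can change freely and cannot be called, the price is of order $d$.

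## 5. Conclusion

This paper determined the order of the length that regional intervals need in order to protect a robust dispatch plan under arbitrary demand. When the constraint coefficients are fixed, a moving average is enough. When the optimizer chooses them, the forecaster should randomize and should have access to the optimizer. Demand data can replace this access, but only after $\exp(\Theta(\sqrt n))$ steps.

Some limitations remain. For an unknown dispatcher, the upper and lower constants differ by a factor of order $1/\alpha$. Validity is stated for each constraint. Running the method at level $\alpha/m$ protects all $m$ constraints together, but we have not shown that this is optimal. Finally, the results concern the worst case, and the rules have not been tested on traffic data.

## References

- Audibert, J.-Y., Bubeck, S., 2010. Regret bounds and minimax policies under partial monitoring. *JMLR* 11.
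- Batson, J., Spielman, D., Srivastava, N., 2012. Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41.
- Bentley, J., Saxe, J., 1980. Decomposable searching problems I: Static-to-dynamic transformation. *J. Algorithms* 1.
- Bertsimas, D., Gupta, V., Kallus, N., 2018. Data-driven robust optimization. *Math. Program.* 167.
- Bharti, B., Pal, A., Teneggi, J., Sulam, J., 2026. Parameter-free and group conditional online conformal prediction. arXiv:2606.00419.
- Damásdi, G., Felsner, S., Girão, A., Keszegh, B., Lewis, D., Nagy, D., Ueckerdt, T., 2021. On covering numbers, Young diagrams, and the local dimension of posets. *SIAM J. Discrete Math.* 35.
- Fishelson, M., Golowich, N., Mohri, M., Schneider, J., 2025. High-dimensional calibration from swap regret. *NeurIPS*.
- Fishelson, M., Mohri, M., 2026. High-dimensional online calibration from harmonic weights. Preprint, cited from memory.
- Foster, D., Vohra, R., 1998. Asymptotic calibration. *Biometrika* 85.
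- Gibbs, I., Candès, E., 2021. Adaptive conformal inference under distribution shift. *NeurIPS*.
- Gneiting, T., Raftery, A., 2007. Strictly proper scoring rules, prediction, and estimation. *JASA* 102.
- Gui, Y., Barber, R.F., Ma, C., 2026. The cost of enforcing long-run coverage: a phase transition in online conformal prediction. arXiv:2611.21542.
- Johnstone, C., Cox, B., 2021. Conformal uncertainty sets for robust optimization. *COPA*.
- Kwapień, S., Pełczyński, A., 1970. The main triangle projection in matrix spaces and its applications. *Studia Math.* 34.
- Lekeufack, J., Angelopoulos, A., Bajcsy, A., Jordan, M., Malik, J., 2024. Conformal decision theory. *ICRA*.
- Liu, T., Dobriban, E., Orabona, F., 2026. Online conformal prediction via universal portfolio algorithms. arXiv:2602.03168.
- Nemirovski, A., Shapiro, A., 2006. Convex approximations of chance constrained programs. *SIAM J. Optim.* 17.
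- Noarov, G., Ramalingam, R., Roth, A., Xie, S., 2025. High-dimensional prediction for sequential decision making. *ICML*.
- Peng, B., 2025. High dimensional online calibration in polynomial time. Preprint.
- Ramalingam, R., Kiyani, S., Roth, A., 2025. The relationship between no-regret learning and online conformal prediction. arXiv:2502.10947.
- Romano, Y., Patterson, E., Candès, E., 2019. Conformalized quantile regression. *NeurIPS*.
- Srinivas, V., 2025. Online conformal prediction with efficiency guarantees. arXiv:2507.02496.
- Wang, T., Zhou, T., Dobriban, E., 2026. Online conformal prediction methods for sequential loss minimization. arXiv:2611.38217.
- Yang, C., Huang, X., Qiu, S., Cheng, Y., 2025. CONTINA: Confidence interval for traffic demand prediction with coverage guarantee. arXiv:2504.13961.
- Yeh, C., Zhang, N., Yue, Y., Wierman, A., 2026. Online conformal risk control with regret guarantees via constrained online optimization. arXiv:2612.35662.
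- Zhang, B., Anagnostides, I., Farina, G., Sandholm, T., 2024. Efficient Φ-regret minimization with low-degree swap deviations in extensive-form games. *NeurIPS*.

## Appendix A. Proofs

### A.1. Proof of Theorem 2

**Lemma 1.** *Let $x_1>0$, and let $x_{t+1}=ax_t+b\xi_t$ follow the $(\beta,\gamma)$-update with inputs $\xi_t\ge0$. Then*

$$\sum_{t=1}^Tx_t\le Tx_1+\frac{1+\gamma}\beta\sum_{t=1}^T\xi_t. \tag{6}$$

*If also $\xi_t\le1$ for all $t$, then*

$$\sum_{t=1}^T\min\{1,\xi_t/x_t\}\le\beta T+\frac1\gamma\ln\Big(1+\frac2{\beta x_1}\Big). \tag{7}$$

*Proof.* We have $x_t=a^{t-1}x_1+b\sum_{s<t}a^{t-1-s}\xi_s$ and

$$\frac b{1-a}=\frac{e^\gamma-1}{e^{\gamma\beta}-1}\le\frac{\gamma+\gamma^2}{\gamma\beta}.$$

This gives (6). It also gives $x_{T+1}\le x_1+2/\beta$ when the inputs are at most 1.

Let $p_t=\min\{1,\xi_t/x_t\}$. By convexity of the exponential,

$$\frac{x_{t+1}}{x_t}\ge a+bp_t=(1-p_t)e^{-\gamma\beta}+p_te^{\gamma(1-\beta)}\ge e^{\gamma(p_t-\beta)}.$$

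Multiplying over $t$ and taking logarithms gives (7). ∎

*Proof of Theorem 2.* A constraint with $w_j=0$ never fails. Otherwise scale it so that $\|w_j\|_1=1$. Then $x_t=\langle|w_j|,h_t\rangle$ starts at $\eta$ and follows the $(\alpha,\gamma)$-update with inputs $\xi_t=\langle|w_j|,z_t\rangle\in[0,1]$. By (1), $\mathrm{err}_{t,j}\le\min\{1,\xi_t/x_t\}$, so (7) gives the first claim. Applying (6) to each coordinate gives the second. ∎

### A.2. Proof of Theorem 3

**Lemma 2.** *In every step of the rule of Section 3.3, for all $k$ and $i$,*

$$\|u^k\|_1\le\sigma,\qquad u^k_i\ge\frac1{\sigma K},\qquad\sum_{k=1}^Kv^k_i\le\sigma K.$$

*Proof.* Define

$$\Psi(\ell)=\min_{U>\max_i\ell_i}\Big\{U+\frac K2\sum_i\frac1{U-\ell_i}\Big\}.$$

The minimizer is the number $U$ used by the rule, and $\Psi(0)=\sqrt{2Kd}$. Consider one trial, drop the index $k$, and write $x_i=U-\ell_i$. Since $\sum_ix_i^{-2}=2/K$, the Cauchy–Schwarz inequality gives

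$$\|u\|_1=1+\sum_ix_i^{-1}\le1+\sqrt{2d/K}=\sigma.$$

By construction, $v\ge0$ and $\langle v,u\rangle\le1$. Hence $v_i\le1/u_i<x_i$, so the same $U$ is admissible for $\ell+v$. The definition of $u_i$ is equivalent to $u_ix_i(x_i-1/u_i)=K/2$. Therefore

$$\Psi(\ell+v)-\Psi(\ell)\le\sum_i\frac{(K/2)\,v_i}{x_i(x_i-v_i)}\le\sum_i\frac{(K/2)\,v_i}{x_i(x_i-1/u_i)}=\langle v,u\rangle\le1.$$

Thus $\Psi\le\sqrt{2Kd}+K=\sigma K$ throughout the step. Since $0\le\ell_i<U\le\Psi(\ell)$, the final loads are at most $\sigma K$. For the same reason, $u_i\ge1/x_i\ge1/(\sigma K)$. ∎

*Proof of Theorem 3.* By Lemma 2, every published margin is at least $H_t/K$. If $H_t\ge K$, all margins are at least 1, so no constraint fails and $H_t$ decreases. Otherwise $H_{t+1}\le e^\gamma K$. Since $H_1\le K$, we always have $H_t\le e^\gamma K$. Consequently,

$$\gamma\sum_{t=1}^T(\mathrm{err}_{t,j}-\alpha)=\ln\frac{H_{T+1,j}}{H_{1,j}}\le\gamma+\ln\frac{6mK}\eta .$$

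For the length, let $\mathbb E_t$ average over the random trial published at step $t$. By (1) and Lemma 2, omitting zero coefficient vectors,

$$\sum_jH_{t,j}\,\mathbb E_t\mathrm{err}_{t,j}\le\frac1K\sum_{k,j}H_{t,j}\frac{\langle|w_j^k|,z_t\rangle}{\sigma H_t\langle|w^k_j|,u^k\rangle}=\frac1{\sigma K}\sum_k\langle v^k,z_t\rangle\le\|z_t\|_1 .$$

With $a,b$ from the $(\alpha,\gamma)$-update, we have $H_{t+1,j}=H_{t,j}(a+b\,\mathrm{err}_{t,j})$. Hence

$$\mathbb EH_{t+1}\le a\,\mathbb EH_t+b\,\mathbb E\|z_t\|_1 .$$

So $\mathbb EH_t$ is dominated by the solution of the corresponding equality, and (6) gives

$$\sum_{t=1}^T\mathbb EH_t\le\frac{\eta T}6+\frac{1+\gamma}\alpha\,dT\,\mathbb E\bar z.$$

Finally, $\|h_t\|_1\le\sigma^2H_t$ and $\sigma^2\le6d$. Dividing by $dT$ proves the length bound. ∎

### A.3. Proof of Theorem 4

Fix $T$ and a realization of the exceedances. For the analysis, set $z_t=0$ for $t>T$. This does not change $q_s$ or $\delta_s$ for $s\le T$.

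**Lemma 3.** *For every $s\ge1$ and every $w\in[0,\infty)^d$,*

$$\sum_k\omega_k\,\mathbb I\big(\langle w,z_{s+k}\rangle>\langle w,q_s\rangle\big)\le\alpha+\sqrt{D_s/\delta_s}.$$

*Proof.* The case $w=0$ is trivial. Otherwise scale $w$ so that $\langle w,q_s\rangle=1$. By (4),

$$\|w\|_1\le1/\delta_s,\qquad\sum_k\omega_k\langle w,z_{s-k}\rangle\le\alpha. \tag{8}$$

Define the clipped sum $F(z)=\sum_i\min\{1,w_iz_i\}$. It satisfies

$$\mathbb I(\langle w,z\rangle>1)\le F(z)\le\langle w,z\rangle. \tag{9}$$

Put $W_i(v)=w_i\,\mathbb I(w_iv<1)$. For $z\in[0,1]^d$,

$$F(z)=\sum_i\int_0^1W_i(v)\,\mathbb I(z_i>v)\,dv,\qquad\sum_i\int_0^1W_i(v)^2\,dv\le\|w\|_1.$$

The Cauchy–Schwarz inequality and (5) now give

$$\sum_k\omega_k\big[F(z_{s+k})-F(z_{s-k})\big]\le\sqrt{\|w\|_1D_s}.$$

Apply the left side of (9) to the future terms and the right side to the past terms. The claim then follows from (8). ∎

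**Lemma 4.** *We have*

$$\sum_{s=1}^TD_s\le\frac{\pi^2}{\Lambda^2}\sum_{t=1}^T\|z_t\|_1.$$

*Proof.* On $\ell^2(\mathbb Z)$, the map $x\mapsto\big(\sum_k\omega_k(x_{s+k}-x_{s-k})\big)_s$ has a Fourier multiplier of modulus

$$\frac1\Lambda\,\Big|\,2\sum_{k=1}^N\Big(1-\frac kN\Big)\frac{\sin k\theta}k\Big|.$$

The expression inside the absolute value is a Fejér mean of the function $\pi-\theta$ on $(0,2\pi)$. A Fejér mean is an average of values of the function, so the modulus is at most $\pi/\Lambda$. Apply Parseval's identity to $x_t=\mathbb I(z_{t,i}>v)$, integrate over $v\in[0,1]$, and sum over $i$. ∎

*Proof of Theorem 4.* Fix $j$. Whenever $q_s$ is published, the dispatcher uses the same coefficient vector $g_j(q_s)$. Let $V_s$ be the left side of Lemma 3 for $w=|g_j(q_s)|$.

Sum the conditional failure probabilities over $t$ and group the terms by $s=t-k$. Terms with $s\le0$ occur only when $t\le N$. By (1),

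$$\sum_{t=1}^T\mathbb E_t\mathrm{err}_{t,j}\le N+\sum_{s=1}^TV_s, \tag{10}$$

where $\mathbb E_t$ averages over the lag drawn at step $t$.

Let $\xi_s=\min\{1,D_s\}$ and $p_s=\min\{1,\xi_s/\delta_s\}$. If $\delta_s\ge1$, then $V_s=0$. If $\delta_s<1$, then $p_s=\min\{1,D_s/\delta_s\}$. In both cases, Lemma 3 and $V_s\le1$ give

$$V_s\le\alpha+\sqrt{p_s}\le\alpha+\frac\varepsilon2+\frac{p_s}{2\varepsilon}.$$

Applying (7) to each residue class of $s$ modulo $N$ gives

$$\sum_{s=1}^Tp_s\le\varepsilon^2T+N\ln\Big(1+\frac2{\varepsilon^2\eta}\Big).$$

Substituting into (10) and taking expectations proves the first claim.

For the length, apply (6) to each residue class and use Lemma 4:

$$\sum_{s=1}^T\delta_s\le\eta T+\frac2{\varepsilon^2}\sum_{s=1}^TD_s\le\eta T+\frac{2\pi^2}{\varepsilon^2\Lambda^2}\,dT\bar z.$$

Since the weights $\omega_k$ sum to one,

$$\sum_{t=1}^T\mathbb E_t\|h_t\|_1\le\sum_{s=1}^T\|q_s\|_1\le\frac{dT\bar z}\alpha+d\sum_{s=1}^T\delta_s .$$

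Combine these two bounds, take expectations and divide by $dT$. ∎

### A.4. Proof of Theorem 5

In all lower bounds, the base intervals are $\{0\}$, so $z_t=y_t$. The variables $\chi_t$ are i.i.d. Bernoulli$(2\alpha)$ and independent of the rest of the construction. Validity and (2) hold for each fixed instance, so they also hold on average over a random instance.

The following set system is known (Bentley and Saxe, 1980; Damásdi et al., 2021). We include its proof for completeness.

**Lemma 5.** *If $T<\binom{J+L}J$, there are sets of labels $A_1,\dots,A_T$ and $S_1,\dots,S_T$ with $|A_s|\le J$ and $|S_t|\le L$, such that $A_s\cap S_t\ne\emptyset$ exactly when $s\le t$.*

*Proof.* It suffices to treat $T=T(J,L):=\binom{J+L}J-1$. This number is zero if $J=0$ or $L=0$. Otherwise,

$$T(J,L)=T(J-1,L)+1+T(J,L-1).$$

By induction, place a system for $(J-1,L)$ first. Follow it by one middle index with empty sets, and then by a system for $(J,L-1)$ on different labels. Add one new label to $A_s$ for all $s$ up to and including the middle index, and to $S_t$ for all $t$ from the middle index on.

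The size bounds are preserved. The new label creates an intersection exactly for those pairs $s\le t$ that do not both lie in the same smaller system. ∎

*Proof of Theorem 5.* Assign to each label $\lambda$ an independent uniform coordinate $\phi(\lambda)\in\{1,\dots,d\}$. Let $y_t$ be $\chi_t$ times the indicator vector of $\phi(S_t)$. Then $\mathbb E\bar z\le2\alpha L/d$.

With $e_i$ the coordinate vectors, put $c_s=\sum_{\lambda\in A_s}e_{\phi(\lambda)}$ for $s\le T$, and $c_{T+1}=0$. Given a box $B$, the dispatcher solves

$$\min_{x\ge0,\ \sum_sx_s=1}\ \sum_{s=1}^{T+1}4^sx_s\qquad\text{subject to}\qquad\Big\langle\sum_sx_sc_s,\ y\Big\rangle\le\frac12\quad\text{for all }y\in B,$$

breaking ties lexicographically. This robust linear program is always feasible, and the rule is the same at every step.

Suppose that $\langle c_t,h_t\rangle\le1/2$. Then $x_t=1$ is feasible at step $t$, so the optimal cost is at most $4^t$. The optimal solution therefore puts weight at most $1/4$ on indices $s>t$. If also $\chi_t=1$, Lemma 5 gives $\langle c_s,y_t\rangle\ge1$ for every $s\le t$. The left side of the constraint is then at least $3/4$, and the plan fails.

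The demands before step $t$ involve only labels in $S_1,\dots,S_{t-1}$, and none of these is in $A_t$. Hence $c_t$ is independent of $h_t$, and

$$\mathbb E\langle c_t,h_t\rangle\le\frac Jd\,\mathbb E\|h_t\|_1 .$$

Since $\chi_t$ is independent of $(c_t,h_t)$, Markov's inequality gives

$$\mathbb P(\mathrm{err}_{t,1}=1)\ge2\alpha\Big(1-\frac{2J}d\,\mathbb E\|h_t\|_1\Big).$$

Averaging over $t$, validity requires $\alpha\ge2\alpha(1-2J\,\mathbb E\bar h)$. This is $\mathbb E\bar h\ge1/(4J)$.

By (2), $1/(4J)\le2PL/d+1/T$. For $T\ge8J$, this gives $P\ge d/(16JL)$. ∎

### A.5. Proof of Theorem 6

*(a)* Let $y_t=\chi_t\mathbf 1$, and use the constraint $\langle\mathbf 1,y\rangle\le\|h_t\|_1$. This dispatcher belongs to all three classes. By Markov's inequality, it fails with probability at least $2\alpha(1-\mathbb E\|h_t\|_1/d)$. Validity gives $\mathbb E\bar h\ge1/2$, while $\mathbb E\bar z=2\alpha$. By (2), $1/2\le2P+1/T$, so $P\ge1/8$.

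*(b)* By (a), we may assume $p:=8K/d\le1$. At each step, draw a new set $G_t$ containing each coordinate independently with probability $p$. Let $y_t$ be $\chi_t$ times its indicator vector. Given margins $h$, the dispatcher finds the smallest $i\in G_t$ with $h_i<1$ and returns the constraint $y_i\le h_i$. If there is none, it returns the zero constraint.

We reveal $G_t$ only as needed. A call scans the coordinates with $h_i<1$ in increasing order. It draws the membership of those not yet examined and stops at the first member. Let $R$ be the number of draws made in the $K$ calls. Then $R$ is at most the waiting time for $K$ successes in Bernoulli$(p)$ trials, so $\mathbb ER\le K/p=d/8$.

Let $M$ be the number of unexamined coordinates whose published margin is below 1. Then $d-R-\|h_t\|_1\le M\le d$. Given everything revealed so far, one of these coordinates belongs to $G_t$ with probability

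$$1-(1-p)^M\ge1-e^{-pM}\ge\frac Md\,(1-e^{-pd})\ge0.99\,\frac Md,$$

where the middle step uses concavity. If this happens and $\chi_t=1$, the plan fails. Validity therefore requires

$$\alpha\ge2\alpha\cdot0.99\,\big(7/8-\mathbb E\bar h\big),$$

so $\mathbb E\bar h\ge1/3$. Since $\mathbb E\bar z=16\alpha K/d$, (2) gives $1/3\le16PK/d+1/12$. Hence $P\ge d/(64K)$.

*(c)* Let the dispatcher return $y_i\le h_i$ for the first coordinate $i$ with the smallest margin. This rule belongs to both classes. For a deterministic method, the selected coordinate $i_t$ can be computed in advance, and we set $y_t=e_{i_t}$. The plan fails unless all margins are at least 1. Thus $\bar h\ge1-\alpha\ge1/2$, while $\bar z=1/d$. By (2), $P\ge\alpha d(1/2-1/T)\ge\alpha d/4$. ∎

### A.6. Proof of Theorem 1

The lower bounds follow from Theorem 6 and from Theorem 5 with $J=L=\lceil\log_2(T+1)\rceil$. This choice is allowed because $\binom{2J}J\ge2^J>T$, and $T\ge8J$ for large $T$.

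For the upper bounds, take $\eta=1/T$ and $\gamma=1$, and let $T_\alpha$ be large enough.

- **Fixed coefficients.** Run Section 3.2 with $\alpha/2$ in place of $\alpha$. By Theorem 2, this deterministic rule is valid and has price at most 4.
- **Callable.** Run Section 3.3 with $\alpha/2$ in place of $\alpha$. By Theorem 3 and the assumption on $T$, it is valid. Its price is at most $4\sigma^2\le8+16d/K$.
- **Unknown.** Run Section 3.4 with $\alpha/3$ in place of $\alpha$, with $\varepsilon=\alpha/3$ and $N=\lceil\sqrt T\rceil$. By Theorem 4, it is valid. Its price is at most $3+18\pi^2d/(\alpha\Lambda^2)$, where $\Lambda\ge\frac14\ln T$.
- **Deterministic methods.** Give all coordinates one common margin. Start it at $\eta$ and apply the $(\alpha/2,1)$-update with input $\max_iz_{t,i}$. By (7), the whole box contains $y_t$ in all but at most $\alpha T$ steps, so the rule is valid for every dispatcher. By (6) and $\max_iz_{t,i}\le\|z_t\|_1$, its price is at most $4d$. ∎
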